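# How many tests does the ANOVATS post hoc procedure cost? Familywise error for groups chosen from sorted means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ANOVATS post hoc procedure groups geographical areas by testing homogeneity, cutting the sorted sample means at their largest gap, and testing again. The same data select and test each group, and no correction is made for this. We ask how large the resulting familywise error can be, uniformly over the means. For $a$ exchangeable areas and a level $\varphi\le0.05$, the asymptotic maximum is exactly $1-(1-\varphi)^{\lfloor a/2\rfloor}$. Each true cluster costs one test if it has at most 16 areas, and never more than two. For correlated areas, no correction polynomial in $a$ is valid, although at most $a-1$ tests are performed. The correction factor needed to cover all groups of consecutive sample means is $\exp(a^{1/4+o(1)})$. For largest-gap cutting, the exponent lies between $1/5$ and $1/4$. The upper bound comes from a new concentration inequality for sums of squares of consecutive order statistics of a correlated Gaussian vector.

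**Keywords:** clustering, familywise error rate, homogeneity test, order statistics, post-selection inference.

## 1. Introduction

Marine ecosystem assessments compare time series collected in several strata of a sea. A difference among the strata is useful mainly if one can also say which groups of strata remain heterogeneous. Goto, Solvang, Taniguchi and Falkenhaug (2025) proposed a subsampling test of homogeneity, ANOVATS, with a post hoc procedure for this purpose. After a rejection, the areas are divided at the largest gap between their sorted sample means, and each part is tested in turn. This takes at most $a-1$ tests for $a$ areas. Fisher's least significant difference method, whose maximum familywise error was found by Hayter (1986), takes $a(a-1)/2$.

However, counting the tests performed does not bound the error, because the data choose the hypotheses from exponentially many candidates. Grouping sorted means goes back to Tukey (1949) and Scott and Knott (1974), and the guarantees we know of avoid this difficulty. Caliński and Corsten (1985) use one critical value, calibrated for all $a$ means, at every step. Goto et al. (2025, Remark 2.3) consider fixed means and a vanishing level. Step-down tests of Newman–Keuls or Ryan type rely on the rejection of every superset of a rejected group (Hochberg and Tamhane, 1987).

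Hierarchical testing treats a tree given in advance (Meinshausen, 2008; Bowers, Kim and Chen, 2026). Kimes et al. (2017) apply Meinshausen's levels to an estimated dendrogram, but their argument does not account for the selection of its nodes. Gao, Bien and Witten (2024) account for selection by changing the $p$-values. Wu, Bien and Panigrahi (2026) also randomize the tree, and their bound on overestimating the number of clusters either requires that true clusters are not merged prematurely or includes a term for insufficient separation.

We study the procedure as published, with unchanged $p$-values and no separation condition. Selection turns out to be essentially free for exchangeable areas. For correlated areas, which ANOVATS is designed to allow, its worst-case cost is stretched exponential in $a$. We find the exact exponent for simultaneous inference, in the sense of Berk et al. (2013), over all groups of consecutive means.

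Section 2 defines the error rates and states the results. Section 3 illustrates them, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Statistical methodology

### 2.1. Procedures and error rates

We use the univariate one-way model
$$z_{it}=\mu+\psi_i+e_{it},\qquad i=1,\dots,a,\quad t=1,\dots,n .$$
For $x\in\mathbb R^a$ and a group $C$ of at least two areas, let $S(C;x)=\sum_{i\in C}(x_i-\bar x_C)^2$. Write $\bar z$ for the vector of sample means and $\bar z_{b,t}$ for the means over times $t,\dots,t+b-1$. The ANOVATS $p$-value of $C$ is
$$p_n(C)=\frac1{n-b+1}\sum_{t=1}^{n-b+1}\mathbb I\Big\{\frac b{1-b/n}\,S(C;\bar z_{b,t})>nS(C;\bar z)\Big\}.$$
A tested group is rejected if $p_n(C)<\varphi_{|C|}$, where $0<\varphi_2\le\dots\le\varphi_a$. The published procedure uses a constant level $\varphi$.

**Assumption 2.1.**

(i) The process $(e_{1t},\dots,e_{at})$ is centered, strictly stationary and geometrically strongly mixing, with finite moments of all orders.

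(ii) The limiting covariance matrix $H$ of $\sqrt n(\bar e_{i.}-\bar e_{..})_{i\le a}$ has rank $a-1$.

(iii) $b\to\infty$ and $b/n\to0$.

Call $C$ a *segment* of $x$ if no coordinate outside $C$ lies strictly between $\min_Cx_i$ and $\max_Cx_i$. We compare two procedures.

- The **gap procedure** is that of Goto et al. (2025). It starts with all areas, cuts each rejected group at a largest gap, and tests the parts.
- The **scan** tests every segment of $\bar z$. Its error bounds that of any rule for cutting the sorted means, including a choice made by eye.

A *cluster* is a maximal set of areas with the same $\psi_i$. A rejection is *false* if the rejected group lies inside a cluster. A correct rejection followed by a misplaced cut is not counted as an error. For a partition $\mathcal P$ of the areas, define
$$\mathcal E^{\rm gap}(\mathcal P)=\limsup_{n\to\infty}\ \sup_{\psi\text{ with clusters }\mathcal P}\ {\rm P}(\text{the gap procedure makes a false rejection}),$$
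and let $\mathcal E^{\rm gap}=\max_{\mathcal P}\mathcal E^{\rm gap}(\mathcal P)$. Define $\mathcal E^{\rm scan}$ likewise. The supremum is inside the limit, so sample means from different clusters may interleave.

### 2.2. Exchangeable areas

We call the areas *exchangeable* if $H$ is a multiple of $I-\mathbf 1\mathbf 1^\top/a$. This covers independent areas with equal long-run variances, with or without an added common disturbance. Sums and products below run over clusters $G\in\mathcal P$ with $|G|\ge2$.

**Theorem 2.1.** *Suppose Assumption 2.1 holds, the areas are exchangeable, and $\varphi_a\le0.05$. Let $w(G)=1$ if $|G|\le16$ and $w(G)=2$ otherwise. Then*
$$1-\prod_G(1-\varphi_{|G|})\ \le\ \mathcal E^{\rm gap}(\mathcal P)\ \le\ 1-\prod_G(1-\varphi_{|G|})^{w(G)} .$$
*In particular, for a constant level and every $a\ge2$,*
$$\mathcal E^{\rm gap}=1-(1-\varphi)^{\lfloor a/2\rfloor}.$$

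The lower bound is the error of an oracle that tests each true cluster once. At small levels, even the scan costs little more.

**Theorem 2.2.** *There is a function $\epsilon$, not depending on $a$ or $\mathcal P$, with $\epsilon(\varphi)\to0$ as $\varphi\to0$, such that the following holds. If Assumption 2.1 holds, the areas are exchangeable and $\varphi_a\le0.025$, then*
$$\mathcal E^{\rm scan}(\mathcal P)\le\{1+\epsilon(\varphi_a)\}\sum_G\varphi_{|G|}.$$

**Remark 2.1.** For a target $\alpha\le0.05$, the largest valid constant level for the gap procedure is $1-(1-\alpha)^{1/\lfloor a/2\rfloor}$. Ryan-type levels $\varphi_j=1-(1-\alpha)^{j/a}$ are valid when $a\le16$. For $\alpha\le0.025$, Meinshausen's levels $\varphi_j=\alpha j/a$ give error at most $\{1+\epsilon(\alpha)\}\alpha$ for every $a$ and every cutting rule.

### 2.3. Correlated areas

Let $\varphi^{\rm gap}(a,\alpha)$ be the supremum of the constant levels at which $\mathcal E^{\rm gap}\le\alpha$ for every process satisfying Assumption 2.1. Define $\varphi^{\rm scan}(a,\alpha)$ likewise. Throughout, $K$ denotes an absolute constant whose value may change.

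**Theorem 2.3.** *For each $\alpha\in(0,1)$ and all sufficiently large $a$,*
$$\frac{a^{1/4}}{\log a}\ \le\ \log\frac1{\varphi^{\rm scan}(a,\alpha)}\ \le\ Ka^{1/4}\log^6\frac a\alpha ,$$
$$\frac{a^{1/5}}{\log^2a}\ \le\ \log\frac1{\varphi^{\rm gap}(a,\alpha)}\ \le\ Ka^{1/4}\log^6\frac a\alpha .$$
*The upper bounds hold for all $a\ge2$. At level $\exp(-a^{1/5}/\log^2a)$, the supremum of $\mathcal E^{\rm gap}$ over processes tends to one as $a\to\infty$. Serially independent Gaussian disturbances suffice for this.*

Thus dividing $\alpha$ by $a-1$, or by any fixed power of $a$, does not protect the gap procedure. By contrast, dividing by $a(a-1)/2$ always protects pairwise testing.

The upper bounds rest on the following inequality. For a centered Gaussian vector $X$ and a fixed group $C$, let $s(C)$, $\lambda(C)$ and $F(C)$ be the trace, operator norm and Frobenius norm of the covariance matrix of $(X_i-\bar X_C)_{i\in C}$.

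**Theorem 2.4.** *Let $X$ be a centered Gaussian vector in $\mathbb R^a$ with almost surely distinct coordinates. With probability at least $1-\alpha$, every segment $C$ of $X$ satisfies*
$$S(C;X)\le s(C)+K\log^3\Big(\frac a\alpha\Big)\Big\{F(C)+a^{1/5}\lambda(C)^{3/5}F(C)^{2/5}\Big\}.$$

**Remark 2.2.** For fixed $C$, the fluctuation of $S(C;X)$ is of order $F(C)$. The second term in braces is the price of selection, and the example in Section A.4 shows that its power of $a$ cannot be lowered. A union bound over all groups would give a factor polynomial in $|C|$ in place of the logarithm. Liu, Wang and Balzano (2026) study concentration for data-dependent subsets of independent vectors. Here the covariance is arbitrary, and the bound is centered at the trace for the selected group itself.

## 3. Demonstration example

1. **Error of the published procedure.** Goto et al. (2025) analyze four Skagerrak sites and seven of the fourteen North Sea strata. For exchangeable areas and $\varphi=0.05$, Theorem 2.1 gives maximum errors $0.098$, $0.143$ and $0.302$ for $a=4$, $7$ and $14$.

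2. **Corrected levels.** The constant levels that bring these errors to $0.05$ are approximately $0.0253$, $0.0170$ and $0.0073$.

3. **Why Theorem 2.1 needs a probabilistic argument.** Take 27 standardized means: $2.8$, $5.59$ and 25 zeros. The largest gap cuts off the first two. Their sum of squares, $3.89$, exceeds the 5% critical value $3.84$. The sum of squares of all 27 is $36.48$, below its critical value $38.89$. So a selected group can be significant when its cluster is not.

## 4. Conclusion

The multiplicity cost of the ANOVATS post hoc procedure depends on the covariance among areas. It is at most $\lfloor a/2\rfloor$ tests under exchangeability, and it is stretched exponential in $a$ in the worst case.

The exponent $1/4$ is sharp for the scan, but we have not determined the exponent for the gap procedure within $[1/5,1/4]$. The unfavorable examples have many areas with very unequal variances. They rule out a general guarantee but do not show that the published marine analyses are wrong. Finally, our error rates let $n\to\infty$ first, so they do not address the accuracy of subsampling in short series.

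## References

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

Bowers, J., Kim, D. and Chen, N. (2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068.

Caliński, T. and Corsten, L. C. A. (1985). Clustering means in ANOVA by simultaneous testing. *Biometrics* 41, 39–48.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *Proc. STOC*.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* 119, 332–342.

Goto, Y., Solvang, H. K., Taniguchi, M. and Falkenhaug, T. (2025). ANOVATS: A subsampling-based test to detect differences among short time series in marine studies. arXiv:2511.08070.

Hayter, A. J. (1986). The maximum familywise error rate of Fisher's least significant difference test. *J. Amer. Statist. Assoc.* 81, 1000–1004.

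Hochberg, Y. and Tamhane, A. C. (1987). *Multiple Comparison Procedures*. Wiley.

Kimes, P. K., Liu, Y., Hayes, D. N. and Marron, J. S. (2017). Statistical significance for hierarchical clustering. *Biometrics* 73, 811–821.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Liu, H., Wang, P. and Balzano, L. (2026). A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika* 95, 265–278.

Politis, D. N., Romano, J. P. and Wolf, M. (1999). *Subsampling*. Springer.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 166–187.

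Saunders, I. W. and Moran, P. A. P. (1978). On the quantiles of the gamma and F distributions. *J. Appl. Probab.* 15, 426–432.

Scott, A. J. and Knott, M. (1974). A cluster analysis method for grouping means in the analysis of variance. *Biometrics* 30, 507–512.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *Proc. ITCS*.

Tukey, J. W. (1949). Comparing individual means in the analysis of variance. *Biometrics* 5, 99–114.

Wu, D., Bien, J. and Panigrahi, S. (2026). Hierarchical clustering with confidence. arXiv:2512.06522, version of December 2026.

Zhang, A. R. and Zhou, Y. (2020). On the non-asymptotic and sharp lower tail bounds of random variables. *Stat* 9, e314.

## Appendix: Proofs

We write $S(C)$ when the vector is clear, and $A\lesssim B$ for $A\le KB$.

### A.1. Reduction to a Gaussian problem

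Call a segment *isolated* if every other value is at distance at least $m$ from the interval it spans, where $m$ is its largest internal gap. Every group tested by the gap procedure is isolated, because each of its boundary gaps was a largest gap of a group containing it.

Let $X\sim N(0,H)$ and $p(C;x)={\rm P}\{S(C;X)>S(C;x)\}$, which is continuous in $x$. If $C$ lies in a cluster $G$, then $p_n(C)$ depends only on the disturbances. Consistency of subsampling (Politis, Romano and Wolf, 1999, Chapter 3; Goto et al., 2025, Appendix B.1) gives $p_n(C)-p(C;\sqrt n\,\bar e)\to0$ in probability.

If such a $C$ is a segment of $\bar z$, it is also a segment of $(\bar e_{i.})_{i\in G}$. The same holds for isolated segments. These are closed conditions that involve $\psi$ only through $\mathcal P$. The central limit and portmanteau theorems therefore give
$$\mathcal E^{\rm scan}(\mathcal P)\le{\rm P}\big\{p(C;X)\le\varphi_{|G|}\text{ for some }G\in\mathcal P\text{ and some segment }C\text{ of }(X_i)_{i\in G}\big\}.\tag{A.1}$$
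The same bound holds for $\mathcal E^{\rm gap}(\mathcal P)$ with isolated segments only.

### A.2. Proofs of Theorems 2.1 and 2.2

Under exchangeability we may take the $X_i$ in (A.1) to be independent $N(0,1)$, since only contrasts matter. Fix a cluster of size $k$ and put $\varphi=\varphi_k$. Let $c_j$ be the upper $\varphi$-quantile of $\chi^2_{j-1}$. Call $C$ *significant* if $S(C)>c_{|C|}$.

**Lemma A.1.** *Let $\varphi\le0.05$. Then $c_j/j$ is nonincreasing for $j\ge3$, with limit 1. If $\varphi\le0.025$, this holds for $j\ge2$. Moreover, $c_5/c_2<5/2$, and $c_{j+1}/c_j\le1+0.86/j$ for $16\le j\le30$.*

*Proof.* The ratio of a higher to a lower gamma quantile decreases with the shape parameter (Saunders and Moran, 1978). So for $j<j'$, the ratio $c_{j'}/c_j$ decreases as $\varphi$ decreases. The ratio bounds, and monotonicity up to $j=16$, therefore follow from standard tables at $\varphi=0.05$ and $0.025$.

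For $j\ge16$, treat $\beta=j/2\ge8$ as a real variable. Let $f$ be the gamma density with shape $\kappa=\beta-1/2$, let $x$ be its upper $\varphi$-quantile, and let $\bar t$ be its conditional mean above $x$. Integration by parts gives $xf(x)=\varphi(\bar t-\kappa)$. Differentiate $\int_x^\infty f=\varphi$ in $\kappa$. Jensen's inequality and $\Gamma'(\kappa)/\Gamma(\kappa)\ge\log(\kappa-1/2)$ give
$$\frac{d\log x}{d\beta}\le\frac{\log\{\bar t/(\beta-1)\}}{\bar t-\kappa}.$$
It suffices to show that $\chi(\bar t)\ge0$, where $\chi(t)=t-\kappa-\beta\log\{t/(\beta-1)\}$. This function increases for $t\ge\beta$.

Let $t_0=\beta+1.3\sqrt\beta$. Using $y-\log(1+y)\ge y^2/2-y^3/3$ with $y=1.3/\sqrt\beta\le0.46$, we get
$$\chi(t_0)\ge0.585+0.5-8\log(8/7)>0.$$
It remains to show $\bar t\ge t_0$, and we may assume $x<t_0$. A log-concave variable exceeds its mean with probability at least $1/\mathrm e$, so $x\ge\kappa$. The function $tf(t)$ decreases for $t\ge\kappa$, and $t_0-\kappa\le1.53\sqrt\kappa$. By Stirling's bound,
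$$\bar t-\kappa\ge20\,t_0f(t_0)\ge20\sqrt{\frac\kappa{2\pi}}\exp\Big(-\frac1{12\kappa}-\frac{1.53^2}2\Big)>2.4\sqrt\kappa>t_0-\kappa .$$
The limit 1 follows from the law of large numbers. ∎

**Lemma A.2.** *Let $C$ be a segment of size $j$.*

*(i) Adding one outside value multiplies $S(C)$ by at least $j^2/(j^2-1)$.*

*(ii) Adding one value on each side multiplies it by at least $1+2/j$.*

*(iii) If $C$ is isolated, adding any $k'-j$ outside values multiplies it by at least $1+16(k'-j)/(jk')$.*

*Proof.* For (i), let $y_i\ge0$ be the distances from the new value to those in $C$. The sum of squares grows by $j\bar y^2/(j+1)$, while $S(C)\le(\sum y_i)^2-j\bar y^2=j(j-1)\bar y^2$.

For (ii), let $w$ be the range of $C$. The growth is at least $w^2/2$, while $S(C)\le jw^2/4$.

For (iii), scale the largest internal gap to 1. Let $0=y_1\le\dots\le y_j$ be the distances from either end of $C$, with partial sums $Y_i$ and total $Y$. Then
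$$y_i^2=\sum_{l=2}^i(y_l-y_{l-1})(y_l+y_{l-1})\le Y_i+Y_{i-1}.$$
Multiplying by $y_i=Y_i-Y_{i-1}$ and summing gives $\sum y_i^3\le Y^2$. By Cauchy–Schwarz, $\sum y_i^2\le Y^{3/2}$. Hence
$$16S(C)\le16Y^{3/2}-16Y^2/j\le4jY\le(j+Y)^2 .$$
Every outside value therefore differs from the mean of $C$ by an amount $d_l$ with $d_l^2\ge16S(C)/j^2$. The growth in the sum of squares is $\sum d_l^2-(\sum d_l)^2/k'\ge(j/k')\sum d_l^2$. ∎

**Lemma A.3.** *Let $S_j$ be the sum of squares, about their mean, of the $j$ largest of $k$ independent standard normal variables, where $2\le j<k$. Suppose $c_{j+1}\le(1+\vartheta/j)c_j$. Put $\sigma=\sqrt{\vartheta(j+1)c_j}/j$ and $\tau(t)=\Phi'(t)/\Phi(t)$. If $t+\tau(t)\le\sigma$, then*
$${\rm P}(S_j>c_j,\ S_{j+1}\le c_{j+1})\le\varphi\sqrt{\pi\mathrm ej/\vartheta}\;\rho^j,\qquad\rho=\frac{\sqrt{\vartheta\mathrm e/(2\pi)}}{\Phi(t)\exp\{\tau(t)^2/2\}} .$$

*Proof.* Let $y$ be the mean of the top $j$ values minus the next value. Since $S_{j+1}=S_j+jy^2/(j+1)$, the event forces $y\le\sigma$.

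Put $\nu=j-1$. Let $\gamma$ be standard Gaussian measure on the sum-zero hyperplane of $\mathbb R^j$, and let $\Delta$ be the simplex in this hyperplane on which all coordinates are at least $-1$. Its volume is $\sqrt j\,j^\nu/\nu!$. Given $y$ and the $(j+1)$th largest value, the residuals of the top $j$ values, in random order, have law $\gamma$ conditioned on $y\Delta$.

A point of $y\Delta$ with squared norm above $c_j$ has a direction in which $y\Delta$ extends at least to distance $\sqrt{c_j}$. The proportion of such directions is at most the volume of $y\Delta$ divided by that of the ball of radius $\sqrt{c_j}$. Norm and direction are independent under $\gamma$, so
$${\rm P}(S_j>c_j\mid y)\le\varphi\,\frac{\sqrt j\,j^\nu\,\Gamma(\nu/2+1)}{\nu!\,(\pi c_j)^{\nu/2}}\cdot\frac{y^\nu}{\gamma(y\Delta)} .$$
The last factor increases with $y$, so we may set $y=\sigma$. Stirling's bounds and $(1+2/\nu)^{\nu/2}\mathrm e^{1/(6\nu)}\le\mathrm e$ then bound the right side by
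$$\varphi\sqrt{\pi\mathrm ej/\vartheta}\,\{\vartheta\mathrm e/(2\pi)\}^{j/2}\big/\gamma(\sigma\Delta).$$

To bound the denominator, let $W$ be the average of $j$ independent $N(t,1)$ variables conditioned to be positive. Its mean is $y_0=t+\tau(t)$. Its density at $y$ is $\Phi(t)^{-j}\gamma(y\Delta)$ times the $N(t,1/j)$ density. Nonnegativity of its relative entropy with respect to $N(y_0,1/j)$ reads
$${\rm E}\log\gamma(W\Delta)\ge j\log\Phi(t)+j\tau(t)^2/2 .$$
By Prékopa's theorem, $y\mapsto\log\gamma(y\Delta)$ is concave. The left side is therefore at most $\log\gamma(y_0\Delta)\le\log\gamma(\sigma\Delta)$. ∎

**Proof of Theorem 2.1.** Let $k'=\min(k,16)$, and suppose an isolated segment of size $j<k'$ is significant. We claim that every segment of size $k'$ containing it is significant. The factor in Lemma A.2(iii) is at least $k'/j$, which suffices by Lemma A.1 unless $j=2$ and $k'\le4$. In those cases the factor is at least $11/3>c_{k'}/c_2$.

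For $k\le16$, a significant isolated segment thus forces the whole cluster to be significant, which has probability $\varphi$.

For $k>16$, suppose an isolated segment is significant but the cluster is not. Take a significant segment of largest size $j$, so that $16\le j<k$. By Lemmas A.1 and A.2(ii), it cannot have neighbors on both sides. Hence the event of Lemma A.3, or its mirror image, occurs.

We apply that lemma with the values below. The bounds on $\sigma$ use Lemma A.1 and the table values $c_{30}>42.55$ and $c_{61}>79.08$. The last column uses $\sum_{j\ge i}\sqrt j\rho^j\le\rho^i(1-\rho)^{-1}\{i+\rho/(1-\rho)\}^{1/2}$.

| $j$ | $\vartheta$ | $\sigma\ge$ | $t$ | $t+\tau(t)\le$ | $\rho\le$ | $\sum_j\sqrt{\pi\mathrm ej/\vartheta}\,\rho^j\le$ |
|---|---|---|---|---|---|---|
| 16–30 | 0.86 | 1.122 | 0.71 | 1.118 | 0.738 | 0.405 |
| 31–61 | 1 | 1.147 | 0.75 | 1.140 | 0.789 | 0.053 |
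| $\ge62$ | 1 | 1 | 0.48 | 1 | 0.840 | 0.004 |

The probability of a significant isolated segment is thus at most
$$(1+2\cdot0.462)\varphi\le1-(1-\varphi)^2.$$
Different clusters are independent, so (A.1) gives the upper bound.

For the lower bound, hold $\psi$ fixed. With probability tending to one, every union of several clusters is rejected, by consistency of ANOVATS (Goto et al., 2025, Theorem 2.1), and is cut between clusters. Each cluster is then tested, and these $p$-values are asymptotically independent and uniform.

Finally, $\sum_Gw(G)\le\lfloor a/2\rfloor$, with equality when there are $\lfloor a/2\rfloor$ pairs. ∎

**Proof of Theorem 2.2.** Let $j_0(\varphi)$ be the least $j\ge2$ with $c_{j+1}/c_j>j^2/(j^2-1)$. It is nondecreasing as $\varphi$ decreases. It tends to infinity as $\varphi\to0$, because $c_j\sim2\log(1/\varphi)$ for fixed $j$.

Suppose some segment is significant but the cluster is not. By Lemmas A.1 and A.2(i)–(ii), a largest significant segment lies at an end and has size at least $j_0(\varphi)$. Lemma A.3 with $\vartheta=1$ and $t=0.48$ bounds the probability of this by $\varphi\epsilon(\varphi)$, where
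$$\epsilon(\varphi)=6\sum_{j\ge j_0(\varphi)}\sqrt j\,(0.84)^j .$$
Add $\varphi$ and sum over clusters in (A.1). ∎

### A.3. Proof of Theorem 2.4

Write $X_l=\langle v_l,\xi\rangle$, with $\xi$ standard Gaussian and the $v_l$ distinct. Then $s$, $\lambda$ and $F$ are the trace and norms of
$$B_C=\sum_{l\in C}(v_l-\bar v_C)(v_l-\bar v_C)^\top.$$
Subtracting one fixed vector from all the $v_l$ changes neither the segments, nor $S(C)$, nor $B_C$. It does change
$$\Gamma_C=\sum_{l\in C}v_lv_l^\top=B_C+|C|\,\bar v_C\bar v_C^\top.$$
Lemma A.4 treats one choice of origin, and Lemma A.5 shows that few origins are needed.

**Lemma A.4.** *Fix $V>0$ and $x\ge1$. Call $C$ admissible if $\|\Gamma_C\|\le V$, $F\le V$ and $|C|\lambda^3F^2\le V^5$. With probability at least $1-2a^3\mathrm e^{-x}$, every admissible segment satisfies $S(C)\le s(C)+KVx$.*

*Proof.* We construct an injective map that shrinks the selected segment, and then change variables. The change of variables is a finite-dimensional case of the formula of Ramer (1974).

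**Step 1: fixing the endpoints.** Outside an event of probability $\binom a2\mathrm e^{-x}$, the projection of $\xi$ on the span of any two $v_l$ has squared norm at most $2x$. Call this the good event. On it,
$$|X_l|\le\sqrt{2x}\,|v_l|,\qquad|X_l-X_{l'}|\le\sqrt{2x}\,|v_l-v_{l'}| .\tag{A.2}$$

Fix two indices to serve as endpoints, and let $U$ be the span of their vectors. Write $\xi=\zeta+\eta$ with $\zeta\in U$ and $\eta\in U^\perp$, and condition on $\zeta$. The closed interval $I$ between the endpoint values is now fixed, with length $w>0$ almost surely. The segment is $C=\{l:X_l\in I\}$. Put $j=|C|$, and consider only those $\eta$ for which $C$ is admissible.

**Step 2: the map.** Fix $0<\theta\le1/(8V)$ and $m\in I$. Let $\kappa$ be the distance from $m$ to the nearer end of $I$, and let $[\,\cdot\,]_\kappa$ denote clipping to $[-\kappa,\kappa]$. Let $A$ be the matrix whose rows are the projections of $v_l$, $l\in C$, on $U^\perp$. Define $h\in\mathbb R^C$ by
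$$h_l=X_l-m+[q_l]_\kappa,\qquad q_l=\langle v_l,\omega\rangle,\qquad\omega=\zeta+\theta u,\qquad u=A^\top h.\tag{A.3}$$
The right side is a contraction in $h$ with constant at most $\theta V$, so the solution is unique. Set $h_l=0$ outside $C$, and let $\Psi(\eta)=\eta-\theta u$.

We claim that $\Psi$ is injective. Suppose $\Psi(\eta)=\Psi(\eta')$, and use primes for quantities at $\eta'$. Put $D_l=X_l-X_l'$. Then $\eta-\eta'=\theta(u-u')$, so $q_l-q_l'=D_l$. For $l\in C\cap C'$ this gives $(h_l-h_l')D_l\le2D_l^2$.

For $l\in C\setminus C'$, both $X_l$ and $m_l=m-[q_l]_\kappa$ lie in $I$, while $X_l'$ does not. Thus
$$h_lD_l=D_l^2-(X_l'-m_l)(X_l'-X_l)\le D_l^2 .$$
The case $l\in C'\setminus C$ is symmetric. Hence
$$|\eta-\eta'|^2=\theta\sum_l(h_l-h_l')D_l\le2\theta\sum_{l\in C\cup C'}D_l^2\le4\theta V|\eta-\eta'|^2,$$
which forces $\eta=\eta'$.

**Step 3: change of variables.** There are finitely many choices of $C$ and of the clipping pattern. On each, $\Psi$ is affine with derivative
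$$D\Psi=(\mathrm{Id}-\theta A^\top MA)^{-1}\{\mathrm{Id}-\theta A^\top(\mathrm{Id}+M)A\},$$
where $M$ is diagonal with entries 0 and 1. We have ${\rm tr}\,\Gamma_C\le s+V$ and $\|\Gamma_C\|_F\le2V$. Since $-y-y^2\le\log(1-y)\le-y$ on $[0,1/2]$,
$$\log\det D\Psi\ge-\theta\,{\rm tr}\,\Gamma_C-4\theta^2\|\Gamma_C\|_F^2\ge-\theta s-1 .$$
Also $(|\eta|^2-|\Psi(\eta)|^2)/2=\theta\langle h,X-q\rangle+\theta^2|u|^2/2$. The image of $\Psi$ has Gaussian measure at most one, so injectivity gives
$${\rm E}_\eta\Big[\mathbb I\{C\text{ admissible}\}\exp\Big(\theta\langle h,X-q\rangle+\tfrac12\theta^2|u|^2-\theta s-1\Big)\Big]\le1.\tag{A.4}$$

**Step 4: choosing $m$.** From now on, vectors are indexed by $C$, a bar denotes the average, and $P$ subtracts the average.

By (A.3), $\bar h$ is 4-Lipschitz in $m$. It is nonnegative at the left end of $I$ and nonpositive at the right end. So one of $4a+1$ equally spaced points $m\in I$ has $|\bar h|\le w/(2a)$. Take such an $m$, and assume the good event.

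Let $\delta$ be the distance from $\bar X$ to the nearer end of $I$. Both ends are attained, so $\delta\ge w/a$. Averaging (A.3) gives $\delta\le2\kappa+|\bar h|$, and hence $\delta\le4\kappa$. Thus $g=PX$ satisfies
$$\|g\|_1\le2j\delta\le8j\kappa,\qquad\|g\|_4^2\le8xF.\tag{A.5}$$
For the second bound, put $\sigma_l=|v_l-\bar v_C|$. Then (A.2) gives $|g_l|\le\sqrt{2x}(\sigma_l+\bar\sigma)$, and $\sum\sigma_l^4\le F^2$.

**Step 5: bounding the exponent.** With $r=q-[q]_\kappa$,
$$\langle h,X-q\rangle=S(C)-\langle g,r\rangle-\langle P[q]_\kappa,Pq\rangle+j\bar h(\bar X-\bar q).\tag{A.6}$$
We show that each of the last three terms is at most $KV(x+|\omega|^2)$ in absolute value.

Both $[q_l]_\kappa$ and $r_l$ are 1-Lipschitz functions of $q_l$. So $|P[q]_\kappa|$ and $|Pr|$ are at most $|Pq|\le\sqrt\lambda\,|\omega|$. Since $\lambda\le V$, this handles $\langle P[q]_\kappa,Pq\rangle$. For the last term, (A.2) gives $j|\bar h|\le w/2\le\sqrt{2xV}$ and $|\bar X|\le\sqrt{2xV}$, while $|\bar q|\le\sqrt{V/j}\,|\omega|$.

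For $\langle g,r\rangle$, the inequality $|g|\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ and (A.5) give
$$|\langle g,r\rangle|\lesssim(j\kappa xF)^{1/3}\lambda^{1/2}|\omega|.\tag{A.7}$$
If $\kappa\le2|\bar q|$, this is at most a constant times
$$(j\lambda^3F^2V)^{1/6}x^{1/3}|\omega|^{4/3}\le V(x+|\omega|^2).$$
Otherwise $|r_l|\le|(Pq)_l|\,\mathbb I\{|(Pq)_l|>\kappa/2\}$, so
$$|\langle g,r\rangle|\le\|g\|_4\|r\|_{4/3}\lesssim(xF)^{1/2}\lambda^{3/4}|\omega|^{3/2}\kappa^{-1/2}.\tag{A.8}$$
The geometric mean of (A.7) and (A.8), with weights $3/5$ and $2/5$, eliminates $\kappa$:
$$|\langle g,r\rangle|\lesssim(j\lambda^3F^2)^{1/5}x^{2/5}|\omega|^{6/5}\le V(x+|\omega|^2).$$

Hence $\langle h,X-q\rangle\ge S(C)-K_0V(x+|\omega|^2)$ for an absolute constant $K_0\ge4$. Choose $\theta=1/(2K_0V)$. Since $|\omega|^2\le2x+\theta^2|u|^2$, the exponent in (A.4) is at least $\theta\{S(C)-s\}-1-3x/2$. This exceeds $x$ when $S(C)-s>10K_0Vx$.

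Markov's inequality now gives probability at most $\mathrm e^{-x}$ for each pair of endpoints and each grid point. Including the failure of the good event, the total is at most $\binom a2(4a+2)\mathrm e^{-x}\le2a^3\mathrm e^{-x}$. ∎

**Lemma A.5.** *There is a set $\mathcal O$ of at most $\exp(K\log^2a)$ vectors such that every group $C$ has some $o\in\mathcal O$ with*
$$|C|\,|\bar v_C-o|^2\lesssim a^{1/5}\lambda(C)^{3/5}F(C)^{2/5}\log a .$$

*Proof.* If $d$ is the diameter of $\{v_l:l\in C\}$, then $d^2/2\le\lambda\le F\le s\le ad^2$. So $\lambda$ and $s$ can be rounded up, within a factor of two, to values $\lambda_*$ and $s_*$ in a list of size polynomial in $a$. It suffices to treat the family $\mathcal F$ of groups with given size $j$ and given $\lambda_*,s_*$. We build two lists of origins.

*First list.* This is the resilience argument of Steinhardt, Charikar and Valiant (2018). Choose a maximal subfamily $C_1,\dots,C_N$ whose pairwise intersections have size below $j^2/(2a)$. Cauchy–Schwarz gives $(Nj)^2/a\le Nj+N^2j^2/(2a)$, so $N\le a$.

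Every $C\in\mathcal F$ meets some $C_i$ in a set $D$ of size at least $j^2/(2a)$. We have $|D|\,|\bar v_D-\bar v_C|^2\le\lambda_*$, and the same holds for $C_i$. Therefore
$$j|\bar v_C-\bar v_{C_i}|^2\le8a\lambda_*/j.\tag{A.9}$$

*Second list.* We use halving, in the spirit of Kleitman and Winston (1982) and of the filters of Diakonikolas, Kane and Stewart (2018). For a set $W$ of areas, let $W_{ll'}$ consist of its members whose projection on $v_l-v_{l'}$ is strictly above the median for $W$, with the midpoint convention for medians. Then $|W_{ll'}|\le|W|/2$.

A *container of depth $i$* is a set obtained from all areas by $i$ such operations. Containers of depth $T=\lceil\log_2a\rceil+1$ are empty. Assign to each $C\in\mathcal F$ a container $W$ of largest depth $i\le T$ such that $|C\setminus W|\le ij/(2T)$. Necessarily $i<T$.

Suppose $C$ and $C'$ receive the same $(W,i)$, and let $\delta=|\bar v_C-\bar v_{C'}|>0$. Over $l\in C$ and $l'\in C'$, the average of $\langle v_l-v_{l'},\bar v_C-\bar v_{C'}\rangle$ is $\delta^2$. The average of $|v_l-v_{l'}|$ is at most $(\delta^2+2s_*/j)^{1/2}$. So along the unit vector in some direction $v_l-v_{l'}$, the projection of $\bar v_C$ exceeds that of $\bar v_{C'}$ by at least
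$$2\rho:=\delta^2(\delta^2+2s_*/j)^{-1/2}.$$

Either $\bar v_C$ is at least $\rho$ above the median for $W$, or $\bar v_{C'}$ is at least $\rho$ below it. By Chebyshev's inequality, the corresponding group loses at most $\lambda_*/\rho^2$ members in passing to $W_{ll'}$ or $W_{l'l}$. Maximality of $i$ forces $\lambda_*/\rho^2>j/(2T)$. Solving for $\delta$ gives
$$j\delta^2\le8T\lambda_*+4\sqrt{T\lambda_*s_*}\lesssim\sqrt{s\lambda}\,\log a.\tag{A.10}$$
Keep one group mean for each pair $(W,i)$ that occurs. There are at most $a^{2T}$ of them.

Finally, take the better of (A.9) and (A.10). Since $s\le\sqrt j\,F$,
$$\min\{a\lambda/j,\sqrt{s\lambda}\}\le(a\lambda/j)^{1/5}(s\lambda)^{2/5}\le a^{1/5}\lambda^{3/5}F^{2/5}.\qquad∎$$

**Proof of Theorem 2.4.** By Lemma A.5, each group is admissible for some origin in $\mathcal O$ and some
$$V\lesssim(F+a^{1/5}\lambda^{3/5}F^{2/5})\log a.$$
As in that proof, $V$ can be rounded up to a list of size polynomial in $a$. Apply Lemma A.4 to every origin and every listed $V$, with $x=K\log^2a+\log(1/\alpha)$. ∎

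### A.4. Proof of Theorem 2.3

**Upper bounds.** Let $Q=\sum\lambda_i\xi_i^2$ have nonnegative weights with sum $s$, maximum $\lambda>0$ and Euclidean norm $F$. We need a lower tail bound of a known type (Zhang and Zhou, 2020):
$$-\log{\rm P}(Q>s+t)\lesssim1+\min(t/\lambda,\ t^2/F^2),\qquad t>0.\tag{A.11}$$

Here is a short proof. Every such form has kurtosis at most 15, so it exceeds its mean with probability at least $1/60$. We can move the mean to $s+t$ in two ways. One gives the leading $\xi_i$ variance $1+t/\lambda$. The other gives every $\xi_i$ variance $1+t\lambda_i/F^2$. The new laws ${\rm P}'$ have relative entropy at most $t/(2\lambda)$ and $t^2/(4F^2)$, respectively. Now use ${\rm P}'(E)\log\{1/{\rm P}(E)\}\le{\rm KL}({\rm P}'\|{\rm P})+\log2$ with $E=\{Q>s+t\}$.

Apply Theorem 2.4 to each cluster, with $\alpha/a$ in place of $\alpha$. With probability at least $1-\alpha$, every segment in (A.1) has $S(C)\le s+t$, where
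$$t=z\max(F,\ a^{1/5}\lambda^{3/5}F^{2/5}),\qquad z=K\log^3(a/\alpha)\ge1 .$$
If the maximum is $F$, the minimum in (A.11) is at most $z^2$. Otherwise it is at most
$$(t/\lambda)^{3/4}(t^2/F^2)^{1/4}=z^{5/4}a^{1/4}.$$
So all these $p$-values exceed $\exp\{-Ka^{1/4}\log^6(a/\alpha)\}$, and (A.1) proves both upper bounds.

**Lower bounds.** Take serially independent Gaussian disturbances and effects proportional to $n^{-1/2}$. Up to a common shift, $X=\sqrt n\,\bar z$ can then have any prescribed Gaussian law. The effects shift the scaled block means by $O(\sqrt{b/n})\to0$, so $p_n(C)-p(C;X)\to0$ in probability for every group $C$. It therefore suffices to construct the law of $X$. We first allow a singular covariance matrix.

*Construction of one unit.* Let $N$ be a large integer and $L=\lceil\log N\rceil$. Let all $\xi_l$ and $\xi'_f$ be independent standard normal variables. Put $R=1$ for the scan and $R=NL^7$ for the gap procedure. A unit contains:

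(a) $RN^4L$ areas with value 0;

(b) for each $1\le l\le N^3$, $R$ areas with value $Z_l=\xi_l+\xi_0/N$.

For the gap procedure, put $d=1/(N^3L)$ and $d'=1/(N^2L^3)$, and add:

(c) areas with values $id\,\xi_0$, for $1\le i\le N^2L$;

(d) for each $1\le f\le N$, areas with values $id'\xi'_f$, for $N\le i\le N^2L^4$;

(e) areas with constant values $-id$, for $3\le i\le N^3L^2$, and $RN^3$ more with value $-L$.

The areas in (a)–(d) have mean zero, so they lie in one cluster.

*Critical values.* Fix a group in the unit, and let $J$ be the set of indices $l$ represented in it through (b). Under the null law, its sum of squares is at most $RQ_J$, where
$$Q_J=\sum_{l\in J}Z_l^2+\xi_0^2+\frac NL\sum_{f\le N}\xi_f'^2 .$$
This form has trace $|J|+o(N^2)$, operator norm at most $N+2$, and Frobenius norm at most $2N^{3/2}$. Laurent and Massart (2000, Lemma 1) show that ${\rm P}(Q\ge s+2F\sqrt y+2\lambda y)\le\mathrm e^{-y}$. Taking $y=N/400$ gives ${\rm P}(Q_J\ge|J|+N^2/4)\le\mathrm e^{-N/400}$ for large $N$. Hence, at any level above $\mathrm e^{-N/400}$, the group is rejected if
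$$S(C)\ge R(|J|+N^2/3).\tag{A.12}$$

*A false rejection by the scan.* Condition on $\xi_0\in[1,2]$, an event of probability above $0.13$. Let $J=\{l:Z_l>0\}$, and let $C_0$ consist of (a) and the positive areas in (b). With $\delta=\xi_0/N$,
$${\rm E}\big[(Z_l^2-1)\mathbb I\{Z_l>0\}\mid\xi_0\big]=\delta\Phi'(\delta)+\delta^2\Phi(\delta)\ge0.39/N .$$
The $Z_l$ are conditionally independent, and the sums below have variance $O(N^3)$. So with probability tending to one, $\sum_J(Z_l^2-1)\ge0.38N^2$ and $\sum_JZ_l\le N^3$. Then
$$S(C_0)\ge R\sum_{l\in J}Z_l^2-\frac{(RN^3)^2}{RN^4L}\ge R(|J|+N^2/3).$$
For the scan, $C_0$ is a segment, and it is falsely rejected.

*A false rejection by the gap procedure.* With probability tending to one, $\max|Z_l|<L-1$ and no value from (b) or (d) lies in $[-3d,0)$. The latter fails with probability at most $3/L+3L^2/N$.

The values in (c) cover $[0,1/N]$ with gaps at most $2d$. Now consider an interval $[y,y+d]\subset[1/N,L]$ and a fixed $f$. At least $y/(4d')$ indices $i$ in (d) satisfy $1\le y/(id')\le2$. For these, the events $\{id'\xi'_f\in[y,y+d]\}$ are disjoint, and each has probability at least $\Phi'(3)\,d/y$.

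The interval is therefore missed by all $N$ independent families in (d) with probability at most $\exp(-cNd/d')=\exp(-cL^2)$, for an absolute $c>0$. Take a union bound over the multiples $y$ of $d$. With probability tending to one, all gaps between values in $[-L,L]$ are at most $2d$, except for the gap $(-3d,0)$.

Let $W$ be the set of areas with values in $[-L,L]$. A group in the unit that contains $W$ has sum of squares at least $RN^3L^2/2$, by (a) and (e). It is rejected by (A.12). Cutting thus continues until a cut falls inside $W$, and that cut must be at $(-3d,0)$. The upper part contains $C_0$, lies in the cluster, and has the same index set $J$. It satisfies (A.12) and is falsely rejected.

*Completion.* Take $L$ independent units, shifted by distinct multiples of a large constant. Place any remaining areas at further multiples. As the constant grows, the gap procedure reaches every unit with probability tending to one. The probability of a false rejection in at least one unit then tends to one as $N\to\infty$, for either procedure.

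Add independent noise of sufficiently small variance to all areas, so that Assumption 2.1(ii) holds. The conclusion persists by continuity, because of the margins between $N^2/4$ and $N^2/3$ and between $2d$ and $3d$.

The construction uses at most $2RN^4L^2$ areas. We can therefore take $N$ of order $a^{1/4}/\log^{1/2}a$ for the scan, and of order $a^{1/5}/\log^{9/5}a$ for the gap procedure. For large $a$, the respective levels $\exp(-a^{1/4}/\log a)$ and $\exp(-a^{1/5}/\log^2a)$ exceed $\mathrm e^{-N/400}$. Both error rates are nondecreasing in the level, which proves the lower bounds. ∎
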